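# Constant Privacy Loss with Linear Communication: Limits of Quantum Message Compression for Correlated Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain, Radhakrishnan and Sen proved that, under a product distribution, a quantum protocol with privacy losses $k_a$ and $k_b$ can be replaced by one message of length $k_a2^{O(k_b)}$. They asked whether a similar theorem holds for non-product distributions. We show that it does not, with any function of $k_a$ and $k_b$ as the bound.

*Point–Line Incidence* on $n$-bit inputs needs $n/4-O(1)$ qubits of communication, even with prior entanglement. Yet it has an exact protocol in which neither player ever gains more than 15 bits of information. This holds for players who apply the prescribed operations to an arbitrary input state, including superposed and correlated inputs with quantum side information. With $r$ messages, $2\le r\le n$, the least possible peak privacy loss of this function is $\Theta(n/r)$.

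We also separate the product and non-product settings. Under product distributions, every Boolean function of VC dimension $d$ has privacy loss $O(d+1)$. However, there are functions of constant VC dimension for which every bounded-error protocol loses $\Omega(n)$ bits to a superposition attack under a non-product distribution.

## 1 Introduction

Alice holds $x\in\{0,1\}^n$, Bob holds $y\in\{0,1\}^n$, and they exchange qubits until Bob can output $f(x,y)$. One cost of such a protocol is the number of qubits sent. Another is its *privacy loss*, the information that each player acquires about the other's input. A quantum player can run the protocol on a superposition of inputs, and the privacy loss of Jain, Radhakrishnan and Sen [JRS08] accounts for this attack. Message compression theorems bound the first cost in terms of the second. We study what remains of such bounds when the inputs are correlated. Formal definitions are in Sec. 2.2.

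### 1.1 Message compression for non-product distributions

**Previous works:** Under a product distribution, a quantum protocol with privacy losses $k_a,k_b$ can be compressed to a single entanglement-assisted message of $k_a2^{O(k_b)}$ bits, whatever its number of rounds [JRS08]. The same paper compresses one-way protocols under every distribution, and leaves multi-round protocols under non-product distributions open.

Related results point towards a positive answer. Classical protocols of information cost $I$ can be compressed to $2^{O(I+1)}$ bits under any distribution [Bra12]. For Boolean functions, quantum communication is at most exponential in Touchette's quantum information complexity [Tou15, BGKMT15], a measure that adds up the information sent over all rounds. The gaps known to us between quantum information measures and communication are also exponential, when superposition attacks or round-by-round leakage are accounted for. Klauck [Kla04] computes Disjointness with privacy loss $O(\log^2n)$ in a related model, and Anshu, Touchette, Yao and Yu [ATYY17] obtain an exponential gap for Touchette's measure.

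**Our results:** Let $L(\mathcal P)$ be the privacy loss of [JRS08], maximized over both players, all times and all product distributions. That paper gives no definition for other distributions, so we use a demanding one. The *correlated privacy loss* $L^*(\mathcal P)$ is the largest amount by which a player's information about an outside register ever exceeds its initial value, when $\mathcal P$ is run on an arbitrary quantum state. It covers classical and superposed inputs under every distribution, and $L\le L^*$.

For even $n$, let $q=2^{n/2}$ and view the inputs as elements of $\mathbb F_q^2$. Point–Line Incidence is the total function
$$\mathrm{PL}_n(x,y)=1\iff x_2+y_2=x_1y_1 .$$
Let $\mu_n$ be the equal mixture of the uniform distribution on its ones and the uniform distribution on its zeros.

**Result 1 (No multi-round compression).** *$\mathrm{PL}_n$ has an exact protocol $\mathcal P$ with $2n$ messages and $L^*(\mathcal P)\le15$. Every protocol with prior entanglement that computes $\mathrm{PL}_n$ with error at most $1/3$ under $\mu_n$ communicates at least $n/4-O(1)$ qubits.*

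A compression theorem for non-product distributions must therefore depend on a further parameter, such as the number of rounds. For our example we determine this dependence.

**Result 2 (Rounds versus privacy).** *Let $n$ be even and large, and let $2\le r\le n$. Among protocols for $\mathrm{PL}_n$ with at most $r$ messages and error at most $1/3$, the least values of $L$ and of $L^*$ are both $\Theta(n/r)$.*

The privacy bound comes from the fact that two points lie on at most one line. Matrix patterns with this property define completely bounded Schur multipliers on the Schatten class $S_4$ [Har99, HNO]. By interpolation, computing $\mathrm{PL}_n$ cleanly changes the entanglement entropy of any state by at most a constant. Communication is instead governed by the multiplier norm on $S_\infty$, which is exponentially large.

*Remarks:*

1. Result 1 rules out compression to two-way protocols as well as to one-way protocols. The gap has the largest possible order, since $n$ bits always suffice.
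2. The classical privacy loss of $\mathrm{PL}_n$ is $\Omega(n)$, by the discrepancy bound of [BW12]. Our protocol also solves the Millionaires' Problem exactly with $L^*=O(1)$, against a classical lower bound of $\Omega(\log n)$ [BW12].
3. A small modification of the protocol resists perfectly undetectable deviations, in the sense of Sec. 3.4. We claim nothing against a player who accepts a risk of being detected.

### 1.2 Product versus correlated privacy loss

For classical protocols, correlation creates no new leakage: conditioning on what Bob already knows reduces any distribution to product distributions. No such conditioning is available when his knowledge is quantum. Let $L(f)$ and $L^*(f)$ be the least losses over protocols for $f$ with error at most $1/3$.

**Previous works:** The privacy loss of $f$ is at least logarithmic in its VC dimension [JRS09]. The VC dimension also determines classical one-way complexity under product distributions [KNR99], which can be constant while worst-case complexity is linear [She10]. The information revealed by a clean protocol on a product superposition was studied in [CDNT98, MW07].

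**Our results:** The first is a converse to the privacy trade-off.

**Result 3 (Product distributions).** *Every Boolean function of VC dimension $d$ has an exact protocol $\mathcal P$ with $L(\mathcal P)=O(d+1)$.*

Thus $L$ is bounded on a family of Boolean functions exactly when the VC dimension is. This does not imply Result 1, because the statement is false for $L^*$.

**Result 4 (Correlation forces leakage).** *For infinitely many $n$ there is a total Boolean function $g$ on $n$-bit inputs with $L(g)=O(1)$ and $L^*(g)=\Omega(n)$. The lower bound holds for any number of rounds, and already for the superposition attack under one fixed non-product distribution, measured at the end of the protocol.*

Write $\mathsf Q^{\mathsf{pub}}$ for quantum communication complexity with prior entanglement. Results 4 and 1 show that each inequality in
$$L(f)\ \le\ L^*(f)\ \le\ 2\,\mathsf Q^{\mathsf{pub}}(f)$$
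can have a constant on its left and $\Omega(n)$ on its right.

### 1.3 Organization of the paper

Sec. 2 contains the definitions and the known facts that we use. Sec. 3 gives the protocol and bounds its privacy loss. Sec. 4 proves the lower bounds for $\mathrm{PL}_n$, completing Results 1 and 2. Sec. 5 proves Result 4.

## 2 Preliminaries

### 2.1 Information theory

All spaces are finite dimensional, logarithms are binary, and $N=2^n$. We write $S$ for von Neumann entropy, $h$ for binary entropy, $\|\cdot\|_p$ for the Schatten $p$-norm and $\|\cdot\|$ for the operator norm. We use the chain rule and the bound $I(R:AC)\le I(R:A)+2S(C)$. For a pure state of $RABC$ we have $I(R:C|A)=I(R:C|B)$.

A bipartite pure state is identified with its coefficient matrix $M$, so that $\|M\|_2=1$. Its entanglement $E(M)$ is the Shannon entropy of the squared singular values of $M$.

**Fact 1 (Substate Theorem [JRS09]).** *If $S(\rho\|\sigma)\le k$ and $0<\delta<1$, there is a state $\rho'$ with $\|\rho-\rho'\|_1\le\delta$ and $\rho'\le2^{O((k+1)/\delta^2)}\sigma$.*

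### 2.2 Communication complexity and privacy loss

The players apply local isometries and use their input registers $X,Y$ only as controls. Bob obtains the output by a final measurement. At any time, $A$ and $B$ denote all registers held by Alice and Bob, including the inputs. Privacy is defined for protocols without prior entanglement. This is no restriction, since an input-independent state can be distributed in an extra message that reveals nothing.

**Definition 1 (Superposition attack).** Fix a distribution $\mu$. Draw $x$ from its marginal, place $|x\rangle$ in $X$ and $\sum_y\sqrt{\mu(y|x)}\,|y\rangle$ in $Y$, and run $\mathcal P$. Alice's loss $k_a(\mu)$ at a given time is $I(X:B)$ minus its initial value. Bob's loss $k_b(\mu)$ is defined symmetrically. We let $L(\mathcal P)$ be the maximum of both losses over all times and all *product* distributions.

For product $\mu$ the initial value is zero, and $k_a,k_b$ are the losses of [JRS08]. For other $\mu$ the subtraction is needed, or even the empty protocol would lose privacy.

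**Definition 2 (Correlated privacy loss).** Let $\omega$ be any state of registers $R,X,A_0,Y,B_0$. Give $XA_0$ to Alice and $YB_0$ to Bob, and run $\mathcal P$, leaving $R,A_0,B_0$ untouched. Then $L^*(\mathcal P)$ is the supremum, over all $\omega$ and all times, of
$$I(R:B)-I(R:YB_0)_\omega\qquad\text{and}\qquad I(R:A)-I(R:XA_0)_\omega .$$

Increments of this kind are used to define capacities of bipartite gates [BHLS03]. Taking $R$ to be a classical copy of an input shows that $L^*(\mathcal P)$ bounds $k_a(\mu)$ and $k_b(\mu)$ for every $\mu$. It likewise bounds $I(X:B|Y)$ and $I(Y:A|X)$ for classical inputs. A transmitted qubit adds at most 2 to a mutual information, so $L^*(f)\le2\mathsf Q^{\mathsf{pub}}(f)$.

The next fact is the spectral form of the factorization norm bound.

**Fact 2 ([LS09]).** *There is an absolute constant $c_0$ with the following property. Suppose each player has $D$ possible inputs, and a protocol with prior entanglement communicates $c$ qubits and outputs a sign with expectation $O_{xy}$. Then every real $D\times D$ matrix $W$ satisfies $|\sum_{x,y}W_{xy}O_{xy}|\le c_02^cD\|W\|$.*

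**Fact 3 (Amortized compression [Tou15]).** *Run $\mathcal P$ on $\sum_{x,y}\sqrt{\mu(x,y)}\,|x,y\rangle_{XY}|x,y\rangle_{X'Y'}$. Let $C_i$ be the $i$th message and $D_i$ the other registers of its receiver. As $m\to\infty$, $m$ independent runs of $\mathcal P$ on inputs from $\mu$ can be simulated using prior entanglement and*
$$m\Big(\tfrac12\sum_iI(X'Y':C_i|D_i)+o(1)\Big)$$
*qubits of communication. The joint distribution of all inputs and outputs changes by $o(1)$ in total variation.*

### 2.3 Miscellaneous

The VC dimension of $f$ is that of the family of its rows $f(x,\cdot)$.

**Fact 4 ([Hau95]).** *Suppose $f$ has VC dimension $d$. For every distribution on $y$ and every $0<\epsilon\le1$, there is a set of at most $e(d+1)(2e/\epsilon)^d$ rows such that every row differs from one of them with probability at most $\epsilon$.*

**Fact 5 ([FR87]).** *There is $\gamma>0$ such that the following holds for all large $b$ divisible by 4. If $\mathcal U,\mathcal V\subseteq2^{[b]}$ and $|U\cap V|\ne b/4$ for all $U\in\mathcal U$ and $V\in\mathcal V$, then $|\mathcal U||\mathcal V|\le4^b2^{-\gamma b}$.*

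## 3 Protocols with Small Privacy Loss

### 3.1 The protocol

Let $f$ be any Boolean function and let $t\ge1$. The protocol $\mathcal P_t$ spreads one phase query over $t$ exchanges, so that each message is almost entirely blank. Trading rounds for small leakage goes back to [Kla04].

> **Protocol $\mathcal P_t$.** Bob prepares a register $K$ in the state $|u\rangle=(2t)^{-1/2}\sum_{i=1}^{2t}|i\rangle$. The message register $C$ is spanned by $|\bot\rangle$ and the $n$-bit strings, and starts in $|\bot\rangle$. For $j=1,\dots,t$:
>
> **Bob:** Controlled on $K=j$ and $Y=y$, exchanges $|\bot\rangle$ and $|y\rangle$ in $C$. Sends $C$.
>
> **Alice:** Multiplies $|x\rangle_X|y'\rangle_C$ by $(-1)^{f(x,y')}$ and leaves $|x\rangle_X|\bot\rangle_C$ unchanged. Returns $C$.
>
> **Bob:** Repeats his controlled exchange, which restores $C$ to $|\bot\rangle$.

Let $u_j$ be $u$ with its first $j$ signs reversed. We call the moment after $j$ iterations *checkpoint $j$*, for $0\le j\le t$. Omitting $C$, the map applied up to this moment is
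$$T_j:\ |x,y\rangle\mapsto\begin{cases}|x,y\rangle|u\rangle&\text{if }f(x,y)=0,\\ |x,y\rangle|u_j\rangle&\text{if }f(x,y)=1.\end{cases}$$
We have $\|u-u_j\|^2=2j/t\le2$ and $\langle u|u_t\rangle=0$. So at the end Bob obtains $f(x,y)$ without error by measuring $K$.

**Lemma 1.** *Run $\mathcal P_t$ on any state $\omega$ as in Def. 2. At all times, $I(R:B)$ is at most its largest value at a checkpoint, and $I(R:A)$ exceeds its largest value at a checkpoint by at most $2+n/t$.*

*Proof.* Local isometries change neither quantity, so we need only consider the moment when Alice receives $C$. Bob's registers are then obtained from those at the previous checkpoint by a unitary and the removal of $C$. Hence his information has not grown.

The joint state of $R$ and Alice's registers other than $C$ is as at the previous checkpoint, so her information has grown by at most $2S(C)$. Every coordinate of $u$ and of each $u_j$ has modulus $(2t)^{-1/2}$. Measuring $C$ in the standard basis would therefore give $\bot$ with probability $1-1/(2t)$. The entropy of this outcome bounds $S(C)$, so $S(C)\le1+n/(2t)$. ∎

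### 3.2 Correlated inputs

Call $f$ *$C_4$-free* if its matrix has no $2\times2$ submatrix of ones. For a block matrix $M=(M_{xy})$, let $M^f$ be the matrix with blocks $f(x,y)M_{xy}$. The next lemma is a special case of results in [Har99, HNO]. We prove it to obtain the constant.

**Lemma 2.** *If $f$ is $C_4$-free, then $\|M^f\|_p\le2^{1/4}\|M\|_p$ for $p\in\{4/3,4\}$ and blocks of any size.*

*Proof.* We have
$$\|M^f\|_4^4=\sum\operatorname{Tr}\big(M_{xy}M_{x'y}^\dagger M_{x'y'}M_{xy'}^\dagger\big),$$
where the sum is over quadruples for which $f$ is 1 on all four pairs. Such a quadruple has $x=x'$ or $y=y'$, and the terms satisfying both are non-negative. Hence
$$\|M^f\|_4^4\le\sum_x\Big\|\sum_{y:f(x,y)=1}M_{xy}M_{xy}^\dagger\Big\|_2^2+\sum_y\Big\|\sum_{x:f(x,y)=1}M_{xy}^\dagger M_{xy}\Big\|_2^2 .$$
The $x$th operator in the first sum lies between $0$ and the diagonal block $(MM^\dagger)_{xx}$. So the first sum is at most $\|MM^\dagger\|_2^2=\|M\|_4^4$. The second is bounded in the same way using $M^\dagger M$. Finally, $M\mapsto M^f$ is self-adjoint for the trace inner product, so the case $p=4/3$ follows by duality. ∎

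We pass from norms to entropy by differentiating at $p=2$, as in Hirschman's proof of the entropic uncertainty principle [Hir57].

**Lemma 3.** *Let $T$ be a linear map between spaces of matrices that preserves $\|\cdot\|_2$ and satisfies $\|TM\|_p\le c\|M\|_p$ for $p\in\{4/3,4\}$. Then $|E(TM)-E(M)|\le4\log c$ whenever $\|M\|_2=1$.*

*Proof.* Let $0<\theta<1$ and $1/p=1/2\pm\theta/4$. The Riesz–Thorin theorem for Schatten norms gives $\|TM\|_p\le c^\theta\|M\|_p$. Let $H_\alpha(M)$ be the Rényi entropy of order $\alpha$ of the squared singular values of $M$. Then $\log\|M\|_p=(1/p-1/2)H_{p/2}(M)$, and similarly for $TM$. Therefore
$$\pm\big(H_{p/2}(TM)-H_{p/2}(M)\big)\le4\log c .$$
Let $\theta\to0$ for each choice of sign. ∎

**Theorem 1 (Constant correlated privacy loss).** *If $f$ is $C_4$-free, then $L^*(\mathcal P_t)\le14+n/t$.*

*Proof.* Purify $\omega$ using one more untouched register. Consider any partition of the registers with $X$ on one side and $Y,K$ on the other. Let $M$ be the coefficient matrix of the initial state across this partition, with blocks indexed by $(x,y)$. At checkpoint $j$ the coefficient matrix is
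$$T_jM=M\otimes u^{\mathsf T}+M^f\otimes(u_j-u)^{\mathsf T}.$$
This map preserves $\|\cdot\|_2$. By Lem. 2, its norm for $p\in\{4/3,4\}$ is at most $1+\sqrt2\cdot2^{1/4}<2^{3/2}$. By Lem. 3, the entanglement across the partition differs from its initial value by at most 6.

Each of $S(A)$, $S(RA)$, $S(B)$ and $S(RB)$ is the entanglement across such a partition, and $S(R)$ is constant. So at every checkpoint, $I(R:A)$ and $I(R:B)$ exceed their initial values by at most 12. Now apply Lem. 1. ∎

*Remark:* For the Millionaires' Problem $f(x,y)=[x>y]$, the map $M\mapsto M^f$ is block triangular truncation. Its norms on $S_4$ and $S_{4/3}$ are bounded by an absolute constant [GK70]. The same proof gives $L^*(\mathcal P_n)=O(1)$.

### 3.3 Product distributions

**Theorem 2 (Privacy loss and VC dimension).** *If $f$ has VC dimension $d$, then $L(\mathcal P_t)\le O(d+1)+n/t$.*

*Proof.* Fix a product distribution $\mu_X\times\mu_Y$. By Lem. 1 it is enough to consider a checkpoint $j$. Define $w_x$ and $\rho$ by
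$$|x\rangle|w_x\rangle=T_j\sum_y\sqrt{\mu_Y(y)}\,|x,y\rangle,\qquad\rho=\mathbb E_x|w_x\rangle\langle w_x| .$$
Then $k_a=S(\rho)$. When Alice is the attacker, her state is her marginal of $\sum_x\sqrt{\mu_X(x)}\,|x\rangle|w_x\rangle$, because measuring $Y$ does not affect that marginal. Its entropy is also $S(\rho)$, so $k_b\le S(\rho)$.

Let $J$ be a random positive integer whose probabilities are the eigenvalues of $\rho$ in decreasing order. We have
$$\|w_x-w_{x'}\|^2\le2\Pr_y[f(x,y)\ne f(x',y)].$$
For each $i\ge0$, Fact 4 with $\epsilon=2^{-i}$ thus gives a subspace of dimension $D_i\le2^{di+O(d+1)}$ outside which $\rho$ has weight at most $2^{1-i}$. The $D_i$ largest eigenvalues carry at least as much weight as this subspace. Hence $\Pr[J>D_i]\le2^{1-i}$, and summing these tail bounds gives $\mathbb E\log J=O(d+1)$. Since $\sum_{l\ge1}1/(2l^2)<1$, Gibbs' inequality gives
$$S(\rho)\le\mathbb E\log(2J^2)=O(d+1).\qquad∎$$

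Taking $t=n$ proves Result 3.

### 3.4 Undetectable cheating

In [JRS08], the superposition attack is motivated as one deviation that the other player cannot notice. The following device reduces other such deviations to Def. 2. It is similar to Klauck's use of non-orthogonal messages [Kla04].

Given $\mathcal P$ and $0<\epsilon<1$, define $\mathcal P^\epsilon$ as follows. Alice tosses a private coin and keeps the result. With probability $1-\epsilon$ she copies her input to a new register $\tilde X$. Otherwise she places the uniform superposition in $\tilde X$. Bob does likewise, and they run $\mathcal P$ on the new registers. The error grows by at most $2\epsilon$. The preparation is local, so $L^*(\mathcal P^\epsilon)\le L^*(\mathcal P)$.

**Proposition 1.** *Let Alice follow $\mathcal P^\epsilon$ on a classical random input $X$. Let Bob start uncorrelated with her and use any strategy. Suppose that at some time Alice's registers are in exactly the state they would be in had Bob followed $\mathcal P$ on some fixed input state. Then $I(X:B)\le L^*(\mathcal P)$ at that time. The same holds with the players exchanged.*

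*Proof.* Purify Bob's strategy and the fixed input state, and give him the purifying registers. When $\tilde X$ contains $x$, let $\theta_x$ be the state of Alice's work qubits and Bob's registers in the cheating run. Let $\psi_x$ be the corresponding state in the honest run.

Condition on Alice's coin selecting the uniform superposition. By hypothesis, $\sum_x|x\rangle|\theta_x\rangle$ and $\sum_x|x\rangle|\psi_x\rangle$ have the same marginal on her side. So an isometry on Bob's side maps the second vector to the first, and this one isometry maps $\psi_x$ to $\theta_x$ for every $x$. For any state of $\tilde X$, the cheating run is therefore an honest run followed by an isometry on Bob's side. Apply Def. 2 with $R$ a copy of $X$. ∎

A cheater with classical side information is covered by conditioning, provided the hypothesis holds for each value of that information.

## 4 Communication and Rounds for Point–Line Incidence

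Let $\Gamma$ be the $0/1$ matrix of $\mathrm{PL}_n$, and put $W_{xy}=\mu_n(x,y)(2\Gamma_{xy}-1)$.

**Lemma 4.** *$\mathrm{PL}_n$ is $C_4$-free, and $N\|W\|\le2^{-n/4}$.*

*Proof.* Each row and each column of $\Gamma$ has $q$ ones. Distinct rows $x,x'$ have exactly one common 1 if $x_1\ne x_1'$, and none otherwise. This proves the first claim. Writing $J_D$ for the $D\times D$ all-ones matrix, it also gives
$$\Gamma\Gamma^{\mathsf T}=qI+J_N-I_q\otimes J_q .$$
On the orthogonal complement of the all-ones vector this operator is at most $qI$. Hence $\|\Gamma-J_N/q\|\le\sqrt q$. There are $q^3$ ones and $q^3(q-1)$ zeros, so
$$W=\frac{\Gamma}{2q^3}-\frac{J_N-\Gamma}{2q^3(q-1)}=\frac{\Gamma-J_N/q}{2q^2(q-1)} .$$
Thus $N\|W\|\le\sqrt q/(2(q-1))\le q^{-1/2}$. ∎

**Theorem 3 (No multi-round compression).** *The protocol $\mathcal P_n$ computes $\mathrm{PL}_n$ exactly with $L^*(\mathcal P_n)\le15$. Every protocol with prior entanglement and error at most $1/3$ under $\mu_n$ communicates at least $n/4-O(1)$ qubits.*

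*Proof.* The first statement is Thm. 1 with $t=n$. For the second, suppose $c$ qubits are sent, and encode the output $z$ as the sign $2z-1$. Fact 2 and Lem. 4 give
$$\tfrac13\le\sum_{x,y}W_{xy}O_{xy}\le c_02^{c-n/4}.\qquad∎$$

*Remark:* The communication bound is tight up to an additive constant. Alice can send $x_1$ by superdense coding, together with a constant-size public-coin fingerprint of $x_2$.

**Theorem 4 (Rounds versus privacy).** *There is a constant $\alpha>0$ such that every $r$-message protocol $\mathcal P$ for $\mathrm{PL}_n$ with error at most $1/3$ under $\mu_n$ satisfies $r\,L(\mathcal P)\ge\alpha n/4-1$.*

*Proof.* We decompose the information cost as in [LT17], and then use a direct product argument as in [BGKMT15].

Let $k=L(\mathcal P)$ and consider the run in Fact 3 with $\mu=\mu_n$. Let $C$ be a message from Alice to Bob, and let $A,B$ be their other registers. The global state is pure, so
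$$I(X'Y':C|B)=I(X':C|B)+I(Y':C|X'B)=I(X':C|B)+I(Y':C|A).$$
In the marginal on $X'BC$, both $X'$ and $Y$ are classical. By the chain rule, the first term on the right is at most $\mathbb E_y\,I(X':BC\mid Y=y)$. For each $y$, this mutual information is Alice's loss just after $C$ arrives, under the product of $\mu_n(\cdot|y)$ and the point mass at $y$. So it is at most $k$. The second term is at most $k$ in the same way, using the time just before $C$ leaves. Messages from Bob are symmetric.

By Fact 3, $m$ runs can be simulated with $c=m(rk+o(1))$ qubits. Let $e\in\{0,1\}^m$ mark the coordinates on which the simulation errs. By the law of large numbers,
$$\Pr\big[\,|e|\le0.4m\,\big]\to1\quad\text{as }m\to\infty.\tag{1}$$

For $\Lambda\subseteq[m]$ put $\beta_\Lambda=\mathbb E\,(-1)^{\sum_{i\in\Lambda}e_i}$. Fix the inputs outside $\Lambda$, and apply Fact 2 to the product of the output signs in $\Lambda$ and the matrix $W^{\otimes|\Lambda|}$. Averaging over the fixed inputs and using Lem. 4, we get
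$$|\beta_\Lambda|\le c_02^{c-n|\Lambda|/4}.$$

Choose $0<\alpha<1/2$ with $h(\alpha)+h(0.4)<1$, and suppose that $rk<\alpha n/4-1$. For large $m$ we then have $|\beta_\Lambda|\le2^{-m}$ whenever $|\Lambda|>\alpha m$. There are at most $2^{h(\alpha)m}$ other sets $\Lambda$. By Fourier inversion, every $v\in\{0,1\}^m$ satisfies
$$\Pr[e=v]\le2^{-m}\sum_\Lambda|\beta_\Lambda|\le2^{-m}\big(2^{h(\alpha)m}+1\big).$$
At most $2^{h(0.4)m}$ vectors have weight at most $0.4m$. Their total probability therefore tends to 0, contradicting (1). ∎

Result 2 follows from Thm. 4 and from Thm. 1 with $t=\lfloor r/2\rfloor$.

*Remark:* Thm. 4 needs the maximum over all times in the definition of $L$. At the end of $\mathcal P_1$, which has two messages, both losses are at most 12.

## 5 Correlation Can Force Linear Privacy Loss

We first show that, in any protocol for a function that agrees with Inner Product on the support of the input distribution, some attacker ends with uncertainty noticeably below $n$ bits. We then construct a distribution whose support is sparse, but under which both attackers start with nearly $n$ bits of uncertainty.

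### 5.1 A spectral bound

The next lemma says that a measurement whose outcome is hard to predict from the other side can be replaced by one with small operators. The correction step uses an operator of Datta and Renner [DR09]. Smoothing subject to a constraint on a marginal is studied in [ABJT20].

**Lemma 5.** *For every $0<\epsilon<1$ there is a constant $c_\epsilon$ with the following property. Let $\Psi$ be a pure state of $AB$, and let $\{P_i\}$ be a measurement on $A$ with $N$ or $2N$ outcomes. Suppose its outcome $Z$ satisfies $S(Z|B)\ge n-k$, where $k\ge0$. Put $\lambda=2^{c_\epsilon(k+1)}/N$. Then there are operators $0\le P_i'\le\lambda I$ on $A$ with $\sum_iP_i'\le I$ and*
$$\sum_i\big\|\operatorname{Tr}_A\big[((P_i-P_i')\otimes I)\,|\Psi\rangle\langle\Psi|\big]\big\|_1\le\epsilon .$$

*Proof.* Let $\rho_i=\operatorname{Tr}_A[(P_i\otimes I)|\Psi\rangle\langle\Psi|]$ and $\rho=\sum_i\rho_i$. We work on the support of $\rho$. Choose $\delta>0$ with $\delta+2\sqrt\delta\le\epsilon$.

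The relative entropy of $\sum_i|i\rangle\langle i|\otimes\rho_i$ with respect to the product of the maximally mixed state and $\rho$ is at most $k+1$. Apply Fact 1 and then measure the first register. For a suitable $c_\epsilon$, this gives operators $0\le\sigma_i\le\lambda\rho$ such that $\sigma=\sum_i\sigma_i$ is a state and $\sum_i\|\sigma_i-\rho_i\|_1\le\delta$.

Let $\Delta$ be the positive part of $\sigma-\rho$, so that $\sigma\le\rho+\Delta$ and $\operatorname{Tr}\Delta\le\delta$. Define
$$V=\rho^{1/2}(\rho+\Delta)^{-1/2},\qquad\tau_i=V\sigma_iV^\dagger .$$
Then $\|V\|\le1$ and $V(\rho+\Delta)V^\dagger=\rho$. Hence $\sum_i\tau_i\le\rho$ and $\tau_i\le\lambda\rho$. By the Powers–Størmer inequality,
$$\sum_i\|(I-V)\sigma_i^{1/2}\|_2^2\le\|(I-V)(\rho+\Delta)^{1/2}\|_2^2=\|(\rho+\Delta)^{1/2}-\rho^{1/2}\|_2^2\le\delta .$$
Also $\|\sigma_i-\tau_i\|_1\le2\|(I-V)\sigma_i^{1/2}\|_2\,\|\sigma_i^{1/2}\|_2$. Cauchy–Schwarz now gives $\sum_i\|\sigma_i-\tau_i\|_1\le2\sqrt\delta$, and so $\sum_i\|\rho_i-\tau_i\|_1\le\epsilon$.

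In the Schmidt bases of $\Psi$, we have $\operatorname{Tr}_A[(P\otimes I)|\Psi\rangle\langle\Psi|]=\rho^{1/2}P^{\mathsf T}\rho^{1/2}$. So the operators $P_i'=(\rho^{-1/2}\tau_i\rho^{-1/2})^{\mathsf T}$, extended by zero, have the required properties. ∎

**Lemma 6.** *There is an absolute constant $c_1$ with the following property. Let $\mathcal P$ compute $g$ with error at most $1/3$ under $\nu$. Let $F$ be an $N\times N$ sign matrix equal to $(-1)^g$ on the support of $\nu$. Let $\Psi$ be the final state of $\mathcal P$ on $\sum_{x,y}\sqrt{\nu(x,y)}\,|x,y\rangle$, before Bob's measurement. Suppose that $S(X|B)\ge n-k$ when $X$ is measured in $\Psi$, and that $S(Y|A)\ge n-k$ when $Y$ is measured in $\Psi$, where $k\ge0$. Then*
$$\|F\|\ge N2^{-c_1(k+1)}.$$

*Proof.* Let $P_x$ project onto $X=x$. Let $Q_{yz}$ be Bob's measurement operator for input $y$ and output $z$. The inputs are used only as controls, so correctness gives
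$$\sum_{x,y,z}F_{xy}(-1)^z\langle\Psi|P_x\otimes Q_{yz}|\Psi\rangle\ge\tfrac13 .\tag{2}$$
The output $Z$ is classical, so $S(YZ|A)\ge S(Y|A)\ge n-k$. Apply Lem. 5 with $\epsilon=1/12$ to both measurements, obtaining $P_x'$ and $Q_{yz}'$.

For each $x$, the operator $\sum_{y,z}F_{xy}(-1)^zQ_{yz}$ has norm at most 1. So replacing every $P_x$ by $P'_x$ changes the left side of (2) by at most $1/12$. For each $y$, the operator $\sum_xF_{xy}P_x'$ has norm at most 1, because $\sum_xP_x'\le I$. So next replacing every $Q_{yz}$ by $Q'_{yz}$ costs at most another $1/12$.

The vectors $a_x=(P_x'\otimes I)\Psi$ and $b_y=(I\otimes(Q'_{y0}-Q'_{y1}))\Psi$ have norm at most $\lambda$. Therefore
$$\tfrac16\le\sum_{x,y}F_{xy}\langle a_x|b_y\rangle\le\|F\|\,N\lambda^2=\|F\|\,2^{2c_{1/12}(k+1)}/N.\qquad∎$$

### 5.2 A sparse distribution with little initial information

We sample from a tensor power of a Frankl–Rödl configuration. Alon and Szegedy [AS99] used this method to construct large sets of nearly orthogonal vectors, and Balla [Bal23] gave a bipartite version. We also need non-negative entries and a bound on the largest entry.

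**Lemma 7.** *For every $\eta>0$ there is an integer $s$ such that, for infinitely many $n$, there is a distribution $\nu$ on $\{0,1\}^n\times\{0,1\}^n$ with the following properties.*

1. *The matrix $(\sqrt{\nu(x,y)})_{x,y}$ has rank at most $N^\eta$.*
2. *$\nu(x,y)\le N^{\eta-2}$ for all $x,y$.*
3. *The support of $\nu$ contains no $s\times s$ rectangle.*

*Proof.* Take $\gamma$ from Fact 5. Fix a large multiple $b$ of 4 such that $a=\lfloor\gamma b/4\rfloor$ satisfies $4b^4\le2^{\eta a}$. For $U,V\subseteq[b]$ let
$$\kappa(U,V)=(|U\cap V|-b/4)^2 .$$
This matrix is the entrywise square of a matrix of rank at most $b+1$, so its rank is at most $(b+1)^2$. Its entries are integers in $[0,b^2]$. Since $b$ is large, at least half of them are non-zero.

Let $m\ge2$, $n=am$ and $s=2^b+3$. Sample $N$ rows and $N$ columns of $\kappa^{\otimes m}$ uniformly and independently, with replacement. Let $G$ be the resulting $N\times N$ matrix.

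Consider a zero-free rectangle of $\kappa^{\otimes m}$. It is contained in the product of its $m$ coordinate projections, and each projection is a zero-free rectangle of $\kappa$. By Fact 5, this product has density at most $2^{-4am}=N^{-4}$. So one side of the rectangle lies in a product set $\mathcal U_1\times\dots\times\mathcal U_m$ of density at most $N^{-2}$.

There are at most $2^{2^bm}$ product sets. A fixed one of density at most $N^{-2}$ contains $s$ of the sampled rows with probability at most $N^sN^{-2s}$, and the same holds for the columns. Hence $G$ has a zero-free $s\times s$ submatrix with probability at most
$$2\cdot2^{2^bm}N^{-s}\le2^{1-3m}<2^{-m-1}.$$

The expected fraction of non-zero entries of $G$ is at least $2^{-m}$. So this fraction is at least $2^{-m-1}$ with probability at least $2^{-m-1}$. We can therefore fix a $G$ that has this many non-zero entries and no zero-free $s\times s$ submatrix.

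Put $\nu(x,y)=G_{xy}^2/\|G\|_2^2$. Property 3 holds by the choice of $G$. Property 1 holds because $G$ is non-negative and has rank at most $(b+1)^{2m}\le N^\eta$. Finally,
$$\nu(x,y)\le b^{4m}2^{m+1}N^{-2}\le(4b^4)^mN^{-2}\le N^{\eta-2}.\qquad∎$$

### 5.3 The separation

**Theorem 5 (Correlation forces leakage).** *For infinitely many $n$, there are a function $g:\{0,1\}^n\times\{0,1\}^n\to\{0,1\}$ and a distribution $\nu$ such that:*

1. *$g$ has constant VC dimension and an exact protocol $\mathcal P$ with $L(\mathcal P)=O(1)$.*
2. *Every protocol for $g$ with error at most $1/3$ under $\nu$ ends with $\max\{k_a(\nu),k_b(\nu)\}=\Omega(n)$.*

*Proof.* Apply Lem. 7 with $\eta=1/(8c_1)$. Define $g(x,y)=x\cdot y\bmod2$ on the support of $\nu$, and $g(x,y)=0$ elsewhere.

The matrix of $g$ has no $s\times s$ submatrix of ones. If $2s$ columns were shattered, then at least $2^s\ge s$ rows would equal 1 on the first $s$ of them. So the VC dimension is less than $2s$, and Thm. 2 with $t=n$ proves part 1.

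For part 2, take any such protocol and let $\Psi$ be as in Lem. 6. Measuring $X$ in $\Psi$ gives exactly the final state of Bob's attack in Def. 1. By property 1, his initial state has rank at most $N^\eta$, so his initial information about $X$ is at most $\eta n$. By property 2, each $x$ has probability at most $N^{\eta-1}$, so $S(X)\ge(1-\eta)n$. At the end of the protocol, therefore,
$$S(X|B)\ge n-2\eta n-k_a(\nu).$$
In the same way, $S(Y|A)\ge n-2\eta n-k_b(\nu)$ when $Y$ is measured.

Apply Lem. 6 with $k=2\eta n+\max\{k_a(\nu),k_b(\nu),0\}$ and the Hadamard matrix $F_{xy}=(-1)^{x\cdot y}$. Since $\|F\|=\sqrt N$, we get $c_1(k+1)\ge n/2$. For $n>4c_1$ this gives
$$\max\{k_a(\nu),k_b(\nu)\}\ge\frac n{4c_1}-1.\qquad∎$$

*Remarks:*

1. With $\nu$ uniform, Lem. 6 shows that Inner Product has $L=\Omega(n)$. So the linear dependence on $d$ in Thm. 2 cannot be improved in general.
2. Thm. 5 relies on the attacker's prior knowledge being coherent. For classical inputs under any distribution, conditioning on $Y$ shows that the protocol of part 1 keeps $I(X:B|Y)$ bounded, and likewise $I(Y:A|X)$.
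3. We do not know whether a compression theorem for non-product distributions holds when privacy is required against all strategies, including detectable ones.

## References

- [ABJT20] A. Anshu, M. Berta, R. Jain, M. Tomamichel. Partially smoothed information measures. *IEEE Trans. Inf. Theory*, 2020.
- [AS99] N. Alon, M. Szegedy. Large sets of nearly orthogonal vectors. *Graphs and Combinatorics*, 1999.
- [ATYY17] A. Anshu, D. Touchette, P. Yao, N. Yu. Exponential separation of quantum communication and classical information. STOC 2017.
- [Bal23] I. Balla. Orthonormal representations, vector chromatic number, and extension complexity. Preprint, 2023.
- [BGKMT15] M. Braverman, A. Garg, Y. K. Ko, J. Mao, D. Touchette. Near-optimal bounds on bounded-round quantum communication complexity of disjointness. FOCS 2015.
- [BHLS03] C. Bennett, A. Harrow, D. Leung, J. Smolin. On the capacities of bipartite Hamiltonians and unitary gates. *IEEE Trans. Inf. Theory*, 2003.
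- [Bra12] M. Braverman. Interactive information complexity. STOC 2012.
- [BW12] M. Braverman, O. Weinstein. A discrepancy lower bound for information complexity. RANDOM 2012.
- [CDNT98] R. Cleve, W. van Dam, M. Nielsen, A. Tapp. Quantum entanglement and the communication complexity of the inner product function. QCQC 1998.
- [DR09] N. Datta, R. Renner. Smooth entropies and the quantum information spectrum. *IEEE Trans. Inf. Theory*, 2009.
- [FR87] P. Frankl, V. Rödl. Forbidden intersections. *Trans. AMS*, 1987.
- [GK70] I. Gohberg, M. Krein. *Theory and Applications of Volterra Operators in Hilbert Space*. AMS, 1970.
- [Har99] A. Harcharras. Fourier analysis, Schur multipliers on $S^p$ and non-commutative $\Lambda(p)$-sets. *Studia Math.*, 1999.
- [Hau95] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.
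- [Hir57] I. Hirschman. A note on entropy. *Amer. J. Math.*, 1957.
- [HNO] A. Harcharras, S. Neuwirth, K. Oleszkiewicz. Lacunary matrices. arXiv:math/0102211.
- [JRS08] R. Jain, J. Radhakrishnan, P. Sen. Optimal direct sum and privacy trade-off results for quantum and classical communication complexity. arXiv:0807.1267.
- [JRS09] R. Jain, J. Radhakrishnan, P. Sen. A property of quantum relative entropy with an application to privacy in quantum communication. *J. ACM*, 2009. See arXiv:0705.2437.
- [Kla04] H. Klauck. Quantum and approximate privacy. *Theory Comput. Syst.*, 2004. See arXiv:quant-ph/0110038.
- [KNR99] I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. *Comput. Complexity*, 1999.
- [LS09] N. Linial, A. Shraibman. Lower bounds in communication complexity based on factorization norms. *Random Struct. Algorithms*, 2009.
- [LT17] M. Laurière, D. Touchette. The flow of information in interactive quantum protocols: the cost of forgetting. arXiv:1701.02062.
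- [MW07] A. Montanaro, A. Winter. A lower bound on entanglement-assisted quantum communication complexity. ICALP 2007.
- [She10] A. Sherstov. Communication complexity under product and nonproduct distributions. *Comput. Complexity*, 2010.
- [Tou15] D. Touchette. Quantum information complexity. STOC 2015.
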